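# The Exact Square-Root Law for Distributed Bandits with Corrupted Commands

Claude

*Autonomous unpublished manuscript*

***Abstract*—An agent collects rewards from $N$ bandit machines. An unknown set of machines, taken from a known family, is honest, while the others may secretly pull an arm other than the one commanded. We solve this game when the reward laws are known and one machine is selected per step. For every $N$ and every family, the minimax regret over $n$ steps is $z(\rho)\sigma\sqrt n+O(\log n)$. Here $\rho$ is the value of a linear program attached to the family, $\sigma$ is an analogue of the covert capacity of a channel, and $z(\rho)$ is the root of an explicit Gaussian equation. A cumulative-sum test with random restarts attains this value. When the family consists of all sets of a given size, collusion among corrupted machines does not change the leading term.**

## I. Introduction

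Chang and Bloch [1] introduced a bandit model in which some of the machines executing an agent's commands are controlled by an adversary. They showed that the regret over $n$ steps is of order $\sqrt n$ up to logarithmic factors, and related this rate to the square-root law of covert communication [2]. In communication, that law was followed by a capacity theorem identifying its coefficient and the optimal signaling [3], [4].

We prove the corresponding theorem for corrupted commands. The difficulty is that no covertness constraint is imposed. The agent chooses what to observe and may return to a machine it has abandoned, while the adversary adapts to the trust it has earned. Nevertheless, with known reward laws and one selection per step,
$$\text{minimax regret}=z\,\sigma\sqrt n+O(\log n),\qquad (1-\rho)\,\phi(z)=z\,Q(z),$$
where $\phi$ and $Q$ are the standard normal density and tail. The reward laws enter the leading term only through $\sigma$. All knowledge about which machines can be corrupted together enters only through $\rho$, the largest probability with which one blind draw can be guaranteed to find an honest machine.

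**Literature Review.** Reward corruption is studied in [5], [6] and action manipulation in [7], with guarantees that depend on a corruption budget. Here the budget is unlimited. Treating machines as adversarial arms gives regret $O(\sqrt{Nn})$ [8]. For stochastic bandits with $h$ optimal arms out of $N$, [9] determines the minimax regret up to constant factors. Reference [10] proves a square-root law for covert control of Markov decision processes, and leaves exact constants and sequential supervisors open. Sharp asymptotics are available for some full-information games [11], [12]. We know of no earlier bandit game whose minimax $\sqrt n$ coefficient is explicit for every number of actions.

The closest technical work is that of Ekström, Lindensjö and Olofsson [13], who solve a discounted Brownian game in which a single suspected thief can be deactivated at a fixed price. Up to normalization and boundary conditions, our functions $f_0$, $f$ and $\lambda$ in Section IV are their value functions and theft rate. Similar Gaussian profiles go back to Mertens and Zamir [14]. Our algorithm builds on Page's cumulative-sum (CUSUM) test [15]. The main new step is the converse for many suspects, which reduces a posterior over sets of machines to a single relative entropy at no loss in the leading term.

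## II. Problem Formulation

**Distributed bandit model.** There are $N$ machines, each with arms $0,\dots,K-1$, where $K\ge2$. Arm $k$ has reward law $P_k$ on a finite set of reals, with mean $\mu_k$. We assume that $P_0$ has full support and that $\Delta_k\triangleq\mu_0-\mu_k>0$ for $k\ne0$. The set $H$ of honest machines belongs to a family $\mathcal H$ of nonempty sets, called the *adversary structure* after [16]. We write $\mathcal H_h$ for the family of all sets of size $h$. The agent knows $n$, $\mathcal H$ and the laws $P_k$, but not $H$.

At each step, the agent selects a set $\mathcal S_t$ of $s$ machines and sends each a command, possibly at random. An honest machine pulls the commanded arm. A corrupted machine pulls an arm chosen by the attack. Given the pulled arms, the rewards are fresh independent samples, and they are all that the agent observes.

**Attacks and regret.** A *global* attack may use $H$, the whole past, and the current selections and commands. In a *local* attack, as in [1], each corrupted machine uses only the time and its own time-indexed commands and past rewards. Both may randomize. The regret is $ns\mu_0$ minus the expected total reward, that is, the expected sum of the gaps of the pulled arms. Its minimax value over policies, sets $H\in\mathcal H$ and attacks is denoted by $R_n^{\rm glob}(\mathcal H,s)$ or $R_n^{\rm loc}(\mathcal H,s)$.

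**Definition 1.** *With $q$ ranging over distributions on machines and $w$ over distributions on $\{1,\dots,K-1\}$, let*
$$\rho\triangleq\max_q\min_{H\in\mathcal H}q(H),\qquad \sigma\triangleq\max_w\frac{\sum_kw_k\Delta_k}{\sqrt{\chi^2\big(\sum_kw_kP_k\,\|\,P_0\big)}}.$$
*For $0<\rho<1$, let $z=z(\rho)$ be the positive root of $(1-\rho)\phi(z)=zQ(z)$.*

The root exists and is unique, because $zQ(z)/\phi(z)=\int_0^\infty e^{-v-v^2/(2z^2)}dv$ increases from $0$ to $1$. One has $z\sim\rho^{-1/2}$ as $\rho\to0$ and $z\sim\sqrt{2/\pi}\,(1-\rho)$ as $\rho\to1$. If $\rho=1$, some machine is always honest and the regret is zero.

**Objective.** Sections III and IV prove the following two theorems.

**Theorem 2 (Exact square-root law).** *For every adversary structure with $\rho<1$ and every $n\ge2$,*
$$\big|R_n^{\rm glob}(\mathcal H,1)-z(\rho)\,\sigma\sqrt n\big|\le C\log n,$$
*where $C$ depends only on $\rho$ and the reward laws.*

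**Theorem 3 (Local attacks and parallel selection).** *For fixed $1\le s\le h<N$,*
$$s\,z\!\left(\tfrac hN\right)\sigma\sqrt n-O(\log^2n)\le R_n^{\rm loc}(\mathcal H_h,s)\le R_n^{\rm glob}(\mathcal H_h,s)\le s\,z\!\left(\tfrac{h-s+1}{N-s+1}\right)\sigma\sqrt n+O(\log n).$$

The two coefficients are equal for $s=1$. Their ratio tends to one when $h/N$ tends to a point of $(0,1)$ and $s/N\to0$.

**Notation.** $\mathbb E_k$ is expectation under $P_k$. At step $t$, the number of remaining steps is $\tau=n-t+1$, and $\omega_\tau\triangleq\sqrt\tau-\sqrt{\tau-1}\le\tau^{-1/2}$. Constants $C$ depend only on $\rho$ and the reward laws, and may change between occurrences. With $Z$ standard normal, let
$$G(x)\triangleq\mathbb E(Z-x)_+=\phi(x)-xQ(x),\qquad \kappa\triangleq\frac{1-\rho}{\rho\,Q(z)}.$$
Then $G'=-Q$ and $G''=\phi$, and the equation for $z$ gives
$$\kappa G(z)=z,\qquad \kappa Q(z)=\frac{1-\rho}{\rho},\qquad \kappa\phi(z)=\frac z\rho.\tag{1}$$

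**Discussion on the model.** The universal regret of [1] corresponds to Bernoulli rewards with unknown means, local attacks, and $s=h$. Our lower bound in Theorem 3 applies to it for every $h$. For $h=1$, it is attained when the means are known, and also without this knowledge at every instance with rational $\mu_0$ (Corollary 6). We do not determine the coefficient for $s=h\ge2$, nor the one achievable uniformly over unknown means.

**Remark 1 (Examples).** *For $\mathcal H_h$, $\rho=h/N$. With one honest machine among $2$, $3$ or $4$, $z\approx0.612$, $1.036$ or $1.374$. Next, let the machines be the paths between two nodes of a network with minimum edge cut $\nu$. Call a path corrupted if it uses one of $m<\nu$ edges held by the adversary. Then $\rho=1-m/\nu$: the agent can randomize over $\nu$ edge-disjoint paths, and the adversary over the $m$-subsets of a minimum cut. Neither term in Theorem 2 depends on the number of paths.*

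**Remark 2 (Relation to covert communication).** *The constant $\sigma$ has the form of the covert capacity in [3], [4], with lost reward in place of transmitted information. For Bernoulli rewards, $\sigma=\sqrt{\mu_0(1-\mu_0)}$. On larger alphabets it can be smaller than the standard deviation, because the adversary can only mix existing arms.*

## III. Regret Upper Bounds

### A. The Score

The agent's statistic and the adversary's perturbation come from one quadratic program.

**Lemma 4.** *There exist $\alpha_1,\dots,\alpha_{K-1}\ge0$ such that $g\triangleq\sum_k\alpha_k(1-P_k/P_0)$ satisfies*
$$\mathbb E_0g=0,\qquad \mathbb E_0g^2=1,\qquad \mathbb E_kg\le-\Delta_k/\sigma\ \text{ for all }k,\qquad \sum_k\alpha_k\Delta_k=\sigma.$$

*Proof.* Minimize $\mathbb E_0u^2$ subject to $\mathbb E_0u-\mathbb E_ku\ge\Delta_k$ for $k\ne0$. The function $u(x)=x$ is feasible and $u=0$ is not. By the Karush–Kuhn–Tucker conditions, the minimizer is $u=\sum_k\beta_k(1-P_k/P_0)$, where $\beta_k\ge0$ vanishes unless constraint $k$ is tight. Hence $\mathbb E_0u=0$ and $v^2\triangleq\mathbb E_0u^2=\sum_k\beta_k\Delta_k$. For $P_w=\sum_kw_kP_k$, the Cauchy–Schwarz inequality gives
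$$\sum_kw_k\Delta_k\le\mathbb E_0[u(1-P_w/P_0)]\le v\sqrt{\chi^2(P_w\|P_0)},$$
with equality for $w\propto\beta$. Thus $v=\sigma$. Take $\alpha=\beta/\sigma$. □

Let $c\triangleq\max_x|g(x)|$. For Bernoulli rewards, $g(x)=(x-\mu_0)/\sigma$.

### B. CUSUM with Random Restarts

**Algorithm 1: Restart-CUSUM**

```
   Input: n, g, z, and a rule for drawing machines
   Initialization: I = any machine, Y = c
1  for τ = n, n-1, ..., 1 do
2      Send command 0 to machine I and observe X.
3      Y = Y + g(X) + z(√τ - √(τ-1))
4      if Y < c then
5          With probability 1 - Y/c, replace I by a new draw.
6          Y = c
```

**Outline of Algorithm 1.** The current machine holds a credit $Y$, which is never negative. If it is corrupted, its expected damage is paid out of this credit. If it is honest, the cost to come is that of a possible false alarm, which decreases with the credit. The identities (1) make these two costs equal at zero credit, with slopes that average to zero over a new draw. Restarts are therefore free to first order.

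**Theorem 5.** *Suppose that, given the past, each draw in line 5 is honest with probability at least $\rho\in(0,1)$. With $z=z(\rho)$ and $n\geq2$, Algorithm 1 has regret at most $z\sigma\sqrt n+C\log n$ against every global attack.*

*Proof.* Let $M=2z/\rho$ and $\Gamma=Mc/(1-\rho)$. With $\tau$ steps left and credit $y\ge0$, define the potential to be
$$\Phi^0_\tau(y)=z\sqrt\tau+y\qquad\text{or}\qquad\Phi^1_\tau(y)=(\sqrt\tau+\Gamma)\,\kappa G\big(z+y/\sqrt\tau\big)-\Gamma z,$$
according as the current machine is corrupted or honest. For $\tau\ge\tau_0\triangleq\lceil\Gamma^2\rceil$, (1) gives $-\Gamma z\le\Phi^1_\tau\le\Phi^0_\tau$ and
$$\Phi^1_\tau(0)=z\sqrt\tau,\qquad(\Phi^1_\tau)'(0)=-\Big(1+\frac\Gamma{\sqrt\tau}\Big)\frac{1-\rho}\rho,\qquad0\le(\Phi^1_\tau)''\le\frac M{\sqrt\tau}.\tag{2}$$
We follow the potential until $\tau_0$ steps remain.

*Lines 2–3.* The quantity $x=z\sqrt\tau+y$ becomes $x+g(X)$. If the machine is corrupted and pulls arm $k$, the potential therefore falls in expectation by at least $\Delta_k/\sigma$.

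If the machine is honest, there is no regret. Write $\Phi^1_\tau(y)=(1+\Gamma/\sqrt\tau)\,\kappa U_\tau(x)-\Gamma z$, where $U_\tau(x)=\mathbb E(\sqrt\tau Z-x)_+$. We have $U_\tau(x)=\mathbb EU_{\tau-1}(x+Z)$ and $|U'''_{\tau-1}|\le1/(\tau-1)$. Since $g(X)$ and $Z$ have the same first two moments, Taylor's theorem gives
$$\mathbb E_0U_{\tau-1}(x+g(X))\le U_\tau(x)+C/\tau.$$
Moreover, $0\le\kappa U_\tau(x)\le z\sqrt\tau$, and the prefactor grows by at most $C\tau^{-3/2}$. So the potential rises in expectation by at most $C/\tau$.

*Lines 4–6.* Now let $\tau$ be the updated number of remaining steps. Let $y\in[0,c)$ and $\epsilon=1-y/c$. By (2), the expected potential of a new draw with credit $c$ is at most
$$\rho\,\Phi^1_\tau(c)+(1-\rho)\Phi^0_\tau(c)\le z\sqrt\tau-\frac{(1-\rho)\Gamma c}{\sqrt\tau}+\frac{Mc^2}{2\sqrt\tau}=z\sqrt\tau-\frac{Mc^2}{2\sqrt\tau}.$$
For either $\eta\in\{0,1\}$, the error bound for linear interpolation on $[0,c]$ gives
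$$(1-\epsilon)\Phi^\eta_\tau(c)+\epsilon z\sqrt\tau\le\Phi^\eta_\tau(y)+\frac{M\,y(c-y)}{2\sqrt\tau}\le\Phi^\eta_\tau(y)+\epsilon\frac{Mc^2}{2\sqrt\tau}.$$
Together these show that the expected potential does not increase.

The potential starts at no more than $z\sqrt n+c$ and never falls below $-\Gamma z$. Summing over the steps, and bounding the regret of the last $\tau_0$ steps by a constant, proves the claim. □

Drawing from an optimal $q$ gives the upper bound in Theorem 2. For Theorem 3, run $s$ copies on distinct machines. Perform the draws one at a time, uniformly among the $N-s+1$ machines not held by another copy. At least $h-s+1$ of these are honest, so Theorem 5 applies to each copy.

The next corollary uses a rounding device in the spirit of Cover [17]. Its error term is not uniform in $\mu_0$.

**Corollary 6.** *For Bernoulli rewards and $s=1$, one policy that is not given the means has regret at most $z(\rho)\sigma\sqrt n+O(n^{1/4})$ on every instance with rational $\mu_0$.*

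*Proof.* Command each arm of each machine $\lceil n^{1/4}\rceil$ times. By the Azuma–Hoeffding inequality, with probability $1-o(1/n)$ no empirical mean exceeds $\mu_0+n^{-1/16}$, and those of honest machines are accurate to $n^{-1/16}$. Round the largest empirical mean to the nearest fraction in $(0,1)$ with denominator at most $2+\log n$. On this event and for large $n$, the result is $\mu_0$, which determines $g$. Also, arm $0$ is empirically best on every honest machine. Run Algorithm 1, sending each machine its empirically best command. The proof of Theorem 5 does not use the commands sent to corrupted machines, so it applies. □

## IV. Regret Lower Bounds

### A. Attack Intensities

Let $\theta_0=\min\{1/\sum_k\alpha_k,\ 1/(2c)\}$. For $\theta\le\theta_0$, a machine *attacks at intensity* $\theta$ if it replaces command $0$ by arm $k$ with probability $\theta\alpha_k$. By Lemma 4, its reward law is then $P_0(1-\theta g)$ and the expected gap is $\sigma\theta$.

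If the machine is believed honest with probability $p$, Bayes' rule gives the new belief
$$p'=\frac p{1-(1-p)\theta g(X)},\qquad\operatorname{logit}p'-\operatorname{logit}p=-\log(1-\theta g(X)).\tag{3}$$
The logit thus moves by at most $2c\theta\le1$.

Each attack below prescribes an intensity $\theta$ from the observed history. A selection is called *active* if its command is $0$ and $\theta\le\theta_0$, whether or not the machine is honest. Corrupted machines attack in active selections and obey otherwise.

For $p\in[\rho,1)$, define $f_0(p)$ by $\kappa Q(f_0(p))=(1-p)/p$, and let
$$f_1=\kappa G(f_0),\qquad f=pf_1+(1-p)f_0=p\,\kappa\phi(f_0),\qquad\lambda=\frac f{1-p}.$$
By (1), $f_0$, $f_1$ and $f$ all equal $z$ at $\rho$. Also $f(1^-)=0$. Differentiation gives
$$f_0'=\frac1{pf},\qquad f_1'=-\frac{1-p}{p^2f},\qquad f'=f_1-f_0,\qquad f''=-\frac1{p^2f},\qquad\lambda'=\frac{\lambda-f_0}{p(1-p)}.\tag{4}$$
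Hence $0<f_1\le f\le z\le f_0<\lambda$. Moreover, $f$ decreases, $\lambda$ increases, and $|f'|\le\lambda$.

**Lemma 7.** *For $p\in[\rho,1)$,*
$$\frac{1-p}{1-\rho}\cdot\frac{p-\rho}{\rho p}\le f|f'|\le\frac{p-\rho}{\rho p},\qquad f^2\le\frac{2(1-p)}\rho.$$

*Proof.* By (4), $f(p)|f'(p)|=\int_\rho^p\frac{f(p)}{f(v)}\frac{dv}{v^2}$. Monotonicity of $\lambda$ and $f$ gives $\frac{1-p}{1-\rho}\le\frac{f(p)}{f(\rho)}\le\frac{f(p)}{f(v)}\le1$, which proves the first claim. The second follows from $f(p)^2=2\int_p^1f|f'|$. □

### B. Arbitrary Adversary Structures

Let $d(p)=\rho\log\frac\rho p+(1-\rho)\log\frac{1-\rho}{1-p}$. It maps $[\rho,1)$ increasingly onto $[0,\infty)$, so we may define $V$ by
$$V(d(r))=f(r),\qquad r\in[\rho,1).$$
This function is continuous on $[0,\infty)$ and smooth on $(0,\infty)$.

We will evaluate $V$ at the relative entropy from the prior to the posterior. The next lemma is the key step. Whatever the agent has learned about the other machines, $V$ satisfies the differential equation of $f$ as an inequality in the adversary's favor.

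**Lemma 8.** *Let $D_0>0$ and $F(p)=V(D_0+d(p))$. For all $p\in(0,1)$,*
$$\text{(a) }F^2\le\frac{2(1-p)}\rho,\qquad\text{(b) }p(1-p)|F'|\le CF,\qquad\text{(c) }F''\ge-\frac1{p^2F}.$$

*Proof.* Let $r>\rho$ solve $d(r)=D_0+d(p)$. Then $r>p$ and $F(p)=f(r)$, so Lemma 7 gives (a). Direct computation gives
$$p(1-p)\,d'(p)=p-\rho,\qquad p^2(1-p)^2d''(p)=(p-\rho)^2+\rho(1-\rho).\tag{5}$$
Evaluate $V$ and its derivatives at $d(r)$, and put
$$S=-\rho(1-\rho)VV',\qquad T=V(V'+V'').$$
Since $V'=f'(r)\,r(1-r)/(r-\rho)$, Lemma 7 yields
$$(1-r)^2\le S\le(1-r)(1-\rho).\tag{6}$$

By (6), $|V'|/V\le1/(\rho f(r)^2)$. Since $|f'|\le\lambda$, also $|V'|/V\le r/(r-\rho)$. Use the first bound for $r\le(1+\rho)/2$ and the second otherwise. This gives $|V'|\le CV$, and (5) gives (b).

By the chain rule and (5),
$$-p^2(1-p)^2FF''=S-T(p-\rho)^2.$$
The same computation for $f=V\circ d$ at the point $r$, combined with (4), gives $(1-r)^2=S-T(r-\rho)^2$. Thus (6) says that $0\le T(r-\rho)\le1-r$. Since $p<r$,
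$$\begin{aligned}S-T(p-\rho)^2&=(1-r)^2+T(r-p)(r+p-2\rho)\\&\le(1-r)^2+2(1-r)(r-p)\le(1-p)^2,\end{aligned}$$
which is (c). □

**Theorem 9.** *If $\rho<1$ and $n\ge2$, then $R_n^{\rm glob}(\mathcal H,1)\ge z(\rho)\sigma\sqrt n-C\log n$.*

*Proof.* By the minimax theorem for matrix games, some prior on $\mathcal H$ makes each machine honest with probability at most $\rho$. Draw the honest set from it. Then let each corrupted machine, with a suitable probability, obey forever, so that every machine is obedient with probability exactly $\rho$. From now on, $H$ denotes the set of obedient machines and $\pi$ its law. It suffices to bound the regret averaged over these draws.

Let $\pi_t$ be the posterior of $H$ before step $t$, and let $D_t=D(\pi\|\pi_t)$. If the agent selects machine $i$, put $p=\pi_t(i\in H)$ and prescribe
$$\theta=\frac{V(D_t)}{(1-p)\sqrt\tau}.$$
The posterior is a function of the observed history that does not depend on the policy, so this defines a global attack. We show that, given the history, the selection and the command, the gap $\Delta$ of the pulled arm satisfies
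$$\mathbb E\big[\Delta/\sigma+\sqrt{\tau-1}\,V(D_{t+1})\big]\ge\sqrt\tau\,V(D_t)-C/\tau.\tag{7}$$
Since $V(D_1)=z$, summing (7) proves the theorem.

By the chain rule for relative entropy, $D_t=D_0+d(p)$. Here $D_0\ge0$ involves only the conditional laws of $H$ given $i\in H$ and given $i\notin H$. A reward from machine $i$ changes neither of them. Hence $V(D_t)=F(p)$ and, for an active selection, $V(D_{t+1})=F(p')$. Write $F$ for $F(p)$. Lemma 8(a), which extends to $D_0=0$ by continuity, gives
$$\theta F\le\frac2{\rho\sqrt\tau}.\tag{8}$$

*Active selections.* The reward has law $P_0(1-(1-p)\theta g)$. By (3), $\mathbb Ep'=p$ and
$$\mathbb E(p'-p)^2=p^2(1-p)^2\theta^2\,\mathbb E_0\frac{g^2}{1-(1-p)\theta g}\le p^2(1-p)^2\theta^2(1+2c\theta).$$
By Lemma 8(b), $\log(v^2F(v))$ is $C$-Lipschitz in $\operatorname{logit}v$. So Lemma 8(c) gives $F''\ge-(1+C\theta)/(p^2F)$ between $p$ and $p'$. Taylor's theorem yields
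$$\mathbb EF(p')\ge F-\frac{(1-p)^2\theta^2}{2F}(1+C\theta)=F\Big(1-\frac{1+C\theta}{2\tau}\Big).$$
The inequality extends to $D_0=0$ by continuity at fixed $p$ and $\theta$. Now $\mathbb E\Delta/\sigma=(1-p)\theta=F/\sqrt\tau$, and $\sqrt{\tau-1}\,(1-\frac1{2\tau})\ge(\tau-1)/\sqrt\tau$. The left side of (7) is therefore at least $\sqrt\tau F-C\theta F/\sqrt\tau$, and (8) gives (7).

*Inactive selections.* The posterior is unchanged, so it suffices that $\mathbb E\Delta/\sigma\ge F/\sqrt\tau-C/\tau$. If $\theta>\theta_0$, this follows from (8). If the command is $k\ne0$, it follows from $F\le z$ and $z/\sqrt\tau\le\Delta_k/\sigma+\sigma z^2/(4\Delta_k\tau)$. □

This completes the proof of Theorem 2.

### C. Local Attacks and Parallel Selection

The preceding attack observes every machine. For $\mathcal H_h$ this is unnecessary. Let $\rho=h/N$, draw $H$ uniformly from $\mathcal H_h$, and let $\eta_i=1(i\in H)$.

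Attach to every machine a statistic $p_i$, initially $\rho$, and prescribe $\theta=\lambda(p_i)/\sqrt\tau$. After an active selection, replace $p_i$ by $\max(p_i',\rho)$, with $p_i'$ given by (3). Otherwise leave it unchanged, and set $p_i'=p_i$. This attack is local. In general $p_i$ is not the true posterior.

Let $b_1(p)=p$, $b_0(p)=1-p$, and $\gamma=\rho\lambda(\rho)=\rho z/(1-\rho)$. Extend $f_0$ and $f_1$ below $\rho$ by
$$f_\eta(p)=z-\frac1\gamma\log\frac{b_\eta(p)}{b_\eta(\rho)}.$$
By (4), the extensions are continuously differentiable. Let $\xi_t$ be the sum, over all selections before step $t$, of $\log[b_{\eta_i}(p_i')/b_{\eta_i}(\max(p_i',\rho))]$. Using the statistics before step $t$, define
$$\Xi_t=\sum_i\big(f_{\eta_i}(p_i)-z\big)-\xi_t/\gamma.$$
Then $\Xi_1=0$, and a selection of machine $i$ changes $\Xi$ by exactly $f_{\eta_i}(p_i')-f_{\eta_i}(p_i)$.

**Lemma 10.** *For every policy and every $n\geq2$, the regret $R$ averaged over $H$ satisfies*
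$$R/\sigma\ge\sum_{t=1}^n\omega_\tau\,\mathbb E\Big[\sum_{i\in\mathcal S_t}f_{\eta_i}(p_i)-\Xi_t\Big]-CN\log^2n.$$

*Proof.* Condition on $H$, the past, and the current selections and commands. Consider a selected machine of type $\eta$ with statistic $p$. Put $y=\operatorname{logit}p$ and $\Lambda=1+(1-\eta)e^y$. We claim that
$$\mathbb E\big[\Delta/\sigma+\sqrt{\tau-1}\,(f_\eta(p')-f_\eta(p))\big]\ge\omega_\tau f_\eta(p)-\frac{C\Lambda}\tau-C\,\mathbb E(\rho-p')_+.\tag{9}$$
Lemma 7 gives $f\lambda\le C$ and $\lambda^2\le Ce^y$. Consequently,
$$f_\eta^2\le f_\eta\lambda\le C\Lambda,\qquad\lambda^2e^{-\eta y}\le C\Lambda.\tag{10}$$

*Inactive selections.* If $\theta>\theta_0$, then $f_\eta/\sqrt\tau\le f_\eta\lambda/(\theta_0\tau)$. If the command is $k\ne0$, then $f_\eta/\sqrt\tau\le\Delta_k/\sigma+Cf_\eta^2/\tau$. In both cases (10) gives (9).

*Active selections.* Let dots denote derivatives in $y$, taken from the right at $p=\rho$. For $p\ge\rho$, (4) becomes
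$$\dot f_0=1/\lambda,\qquad\dot f_1=-e^{-y}/\lambda,\qquad\dot\lambda=\lambda-f_0=e^yf_1\in(0,\lambda).$$
Hence the first three derivatives of $f_\eta$ are bounded in absolute value by $Ce^{-\eta y}/\lambda$, and
$$\ddot f_\eta+(2\eta-1)\dot f_\eta=\frac{f_\eta-2(1-\eta)\lambda}{\lambda^2}.$$
The bound $Ce^{-\eta y}/\lambda$ varies by a bounded factor over a unit interval of $y$. Below $\rho$, the first three derivatives are bounded by $C$. At $\rho$, the second derivative has a bounded jump.

By (3), the increment of $y$ has mean $(2\eta-1)\theta^2/2+O(\theta^3)$, second moment $\theta^2+O(\theta^3)$, and size at most $2c\theta$. Taylor's theorem gives
$$\mathbb E[f_\eta(p')-f_\eta(p)]\ge\frac{f_\eta-2(1-\eta)\lambda}{2\tau}-C\theta^3\frac{e^{-\eta y}}\lambda-C\theta\,\mathbb E(\rho-p')_+.$$
The last term accounts for the jump, whose contribution is at most $C(\operatorname{logit}\rho-\operatorname{logit}p')_+^2$. It vanishes unless $y\le\operatorname{logit}\rho+1$, in which case $\theta\le C/\sqrt\tau$. Multiply by $\sqrt{\tau-1}$ and add $\mathbb E\Delta/\sigma=(1-\eta)\lambda/\sqrt\tau$. Using (10) and $\sqrt{\tau-1}/(2\tau)\ge\omega_\tau-1/\tau$, we obtain (9).

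*Summation.* For an active selection of either type, (3) gives $\mathbb E(p'-p)\ge-2(1-p)\theta^2\ge-C/\tau$. The statistic changes by $(p'-p)+(\rho-p')_+$ and stays below $1$. So for each machine, the expected sum of $(\rho-p')_+$ is at most $C\log n$.

For a corrupted machine, (3) preserves the expectation of $e^y$, and taking the maximum with $\rho$ adds at most $C(\rho-p')_+$. Hence $\mathbb E\Lambda\le C\log n$ for every machine at every step. The errors in (9) therefore total at most $CN\log^2n$. Finally, summation by parts gives $\sum_t\sqrt{\tau-1}\,(\Xi_{t+1}-\Xi_t)=\sum_t\omega_\tau\Xi_t$. □

It remains to show that the agent cannot profit from knowing more than the machines do.

**Lemma 11.** *For every policy and every $t$, the variable $W_t=\gamma\sum_{i\notin\mathcal S_t}(f_{\eta_i}(p_i)-z)-\xi_t$ satisfies $\mathbb EW_t\le0$.*

*Proof.* Let $\widetilde{\mathbb P}$ be the law of the observed history under the same policy when active selections yield rewards with law $P_0(1-(1-p_i)\theta g)$ and inactive ones are obeyed. By (3), each selection multiplies the likelihood ratio of the true law given $H$ against $\widetilde{\mathbb P}$ by $b_{\eta_i}(p_i')/b_{\eta_i}(p_i)$. Up to the choice of $\mathcal S_t$, this product telescopes to $e^{\xi_t}\prod_ib_{\eta_i}(p_i)/b_{\eta_i}(\rho)$. Therefore
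$$\mathbb Ee^{W_t}=\widetilde{\mathbb E}\,\mathbb E_H\prod_iu_i(\eta_i),\qquad u_i(\eta)=\frac{b_\eta(p_i)}{b_\eta(\rho)}\,e^{\gamma(f_\eta(p_i)-z)1(i\notin\mathcal S_t)},$$
where $\mathbb E_H$ averages over a uniform $H$ with the history fixed. We claim that
$$u_i(1)\ge u_i(0)>0,\qquad\rho\,u_i(1)+(1-\rho)u_i(0)\le1.\tag{11}$$

For $i\in\mathcal S_t$, this follows from $p_i\ge\rho$. For $i\notin\mathcal S_t$, regard $u_i(0)$ and $u_i(1)$ as functions of $p\ge\rho$. Both equal $1$ at $\rho$. Let $\zeta=1-\gamma/(p\lambda)$, which is nonnegative because $p\lambda$ increases. By (4),
$$(\log u_i(1))'=\frac\zeta p,\qquad(\log u_i(0))'=-\frac\zeta{1-p},$$
$$\big(\rho\,u_i(1)+(1-\rho)u_i(0)\big)'=\zeta\big(e^{\gamma(f_1-z)}-e^{\gamma(f_0-z)}\big)\le0.$$
This proves (11).

Write $u_i(\eta_i)=u_i(0)+(u_i(1)-u_i(0))\eta_i$ and expand the product. All coefficients are nonnegative, and $\mathbb P(J\subseteq H)\le\rho^{|J|}$ for every set $J$ of machines. Hence
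$$\mathbb E_H\prod_iu_i(\eta_i)\le\prod_i\big(\rho\,u_i(1)+(1-\rho)u_i(0)\big)\le1.$$
Thus $\mathbb Ee^{W_t}\le1$, and Jensen's inequality finishes the proof. □

*Proof of Theorem 3.* The upper bound was proved in Section III, and local attacks are a special case of global ones. For the lower bound, note that
$$\sum_{i\in\mathcal S_t}f_{\eta_i}(p_i)-\Xi_t=sz-W_t/\gamma,\qquad\sum_{t=1}^n\omega_\tau=\sqrt n.$$
Lemmas 10 and 11 then give $R\ge s\,z(h/N)\,\sigma\sqrt n-CN\log^2n$ for every policy. The worst case over $H$ is at least this average. □
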